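# The Exact Relaxation Range of Successive Over-Relaxation Q-Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Successive Over-Relaxation (SOR) Q-learning solves a discounted Markov Decision Process (MDP) from samples, using a relaxation parameter $w$. Kamanchi, Diddigi and Bhatnagar proved that it converges almost surely for all Robbins–Monro step-sizes when $w\le w^*$, where $w^*$ is determined by the discount factor and the smallest self-loop probability. In this paper, we find the exact range of $w$ for which their conclusion holds. Let $K$ be the number of actions and $\xi$ the contraction factor at $w^*$. We prove convergence for every $w>w^*$ with $\xi\sum_{k=0}^{K-1}(1-w^*/w)^k<1$, with no added hypothesis. Whenever this inequality fails, we give a counterexample with three states. We also show that the iterates are bounded for every $w>0$, and that their asymptotic error is at most the greatest fixed point of an explicit monotone map. This bound is attained on cyclic MDPs. Finally, strictly above the threshold, convergence can fail even along one trajectory with harmonic step-sizes and exploration probabilities bounded away from zero.

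## I. Introduction

In a discounted MDP with unknown transition probabilities, the optimal value function can be learned from samples by Q-learning [2]. Its convergence rests on the fact that the Bellman operator contracts by the discount factor $\alpha$. Reetz [3] observed that over-relaxation improves this factor when every state has a self-loop under every action. Kamanchi, Diddigi and Bhatnagar [1] turned this observation into SOR Q-learning. Their main theorem [1, Theorem 2] gives almost sure convergence for $0<w\le w^*$ under arbitrary asynchronous Robbins–Monro step-sizes. If a single state-action pair has no self-loop, then $w^*=1$ and the theorem permits no over-relaxation. In this paper, we determine how large $w$ can be.

We first review related work. SOR versions of speedy Q-learning [4], minimax Q-learning [5] and double Q-learning [6] keep the restriction $w\le w^*$. In [6], estimated parameters $w_n\to w^*$ are also allowed, under the assumption that the iterates are bounded. For a known model, relaxed value iteration converges when $w<2/(1+\alpha)$ [7]. The corresponding contraction argument extends the range of [1] somewhat, but our range is strictly larger (Remark 1).

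The SOR operator is also the operator of Baird's advantage learning [8]. Bellemare et al. [9] proved convergence of a damped version for every $w\ge1$, with exact synchronous updates. Kozuno et al. [10] analyzed a closely related synchronous method with batches of samples. Saha et al. [11] treat a different advantage-based algorithm under a fixed behavior policy. None of these results covers the arbitrary update schedules of [1].

Our proofs borrow several ideas. The filtering and rescaling of the noise come from Tsitsiklis [15], and the averaging argument is the standard ODE method [16]. The idea of circulating an error around a ring goes back to the counterexamples of Williams and Baird [12] for asynchronous policy iteration; see [14] for recent counterexamples in Monte Carlo control. The optimal stopping map in the proof of Theorem 4 resembles the one used by Bertsekas and Yu [13].

Our contributions are the following:

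- We prove almost sure convergence for all $w$ below an explicit threshold $\bar w>w^*$, under the step-size conditions of [1]. The threshold is infinite when $K\xi\le1$ (Theorem 2).
- We prove that this statement is false for every $w\ge\bar w$, for each discount factor, self-loop probability and number of actions (Theorem 4).
- For every MDP and every $w>0$, we prove that the iterates are bounded and give a computable bound on their asymptotic error (Theorem 1). The bound is exact on cyclic MDPs (Theorem 3).
- The convergence results allow parameters $w_n\to w$. This removes the boundedness assumption of [6] for model-free SOR Q-learning.

Section II fixes notation, and Section III states the algorithm and the new range. Section IV proves convergence, Section V proves sharpness, and Section VI concludes.

## II. Background and Preliminaries

Let $(S,A,p,r,\alpha)$ be a finite MDP with $K=|A|$ actions, transition probabilities $p(j|i,a)$, rewards $r(i,a,j)$ and discount factor $0\le\alpha<1$. Put $r(i,a)=\sum_jp(j|i,a)r(i,a,j)$. We write $\|\cdot\|$ for the max-norm and $u^+=\max(u,0)$. Inequalities between vectors are coordinatewise, and $\min\emptyset=+\infty$.

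The optimal value function $V^*$ is the unique fixed point of
$$(TV)(i)=\max_a\Big\{r(i,a)+\alpha\sum_jp(j|i,a)V(j)\Big\}.$$
The *gap* of a pair is
$$g(i,a)=V^*(i)-r(i,a)-\alpha\sum_jp(j|i,a)V^*(j)\ge0 .$$
It vanishes exactly at the optimal actions. For $w>0$ and $V(i)=\max_aQ(i,a)$, the SOR operator is
$$(H_wQ)(i,a)=w\Big(r(i,a)+\alpha\sum_jp(j|i,a)V(j)\Big)+(1-w)V(i).$$
Maximizing over $a$ in $Q=H_wQ$ gives $V=TV$. Hence, for every $w>0$, the unique fixed point of $H_w$ is
$$Q^*(i,a)=V^*(i)-w\,g(i,a).$$
Define
$$\rho=\min_{i,a}p(i|i,a),\qquad w^*=\frac1{1-\alpha\rho},\qquad \xi=1-w^*(1-\alpha)=\frac{\alpha(1-\rho)}{1-\alpha\rho}.$$
Thus $w^*$ is the largest parameter allowed in [1], and $\xi<1$ is the best contraction factor obtained there.

## III. Algorithm and Proposed Range

The algorithm is that of [1], except that the parameter may vary with time.

**Algorithm 1 (SOR Q-learning).** At step $n$, let $V_n(i)=\max_aQ_n(i,a)$. For each pair with step-size $\gamma_n(i,a)>0$, observe a next state $j=j_n(i,a)$ and set
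$$Q_{n+1}(i,a)=Q_n(i,a)+\gamma_n(i,a)\Big[w_n\big(r(i,a,j)+\alpha V_n(j)\big)+(1-w_n)V_n(i)-Q_n(i,a)\Big].$$
The other entries are unchanged.

We make the following assumptions, relative to a filtration $(\mathcal F_n)$.

- **(A1)** $Q_0$ is $\mathcal F_0$-measurable and $\gamma_n(i,a)\ge0$ is $\mathcal F_n$-measurable. The sample $j_n(i,a)$ is $\mathcal F_{n+1}$-measurable. On $\{\gamma_n(i,a)>0\}$, its law given $\mathcal F_n$ is $p(\cdot|i,a)$.
- **(A2)** Almost surely, $\sum_n\gamma_n(i,a)=\infty$ and $\sum_n\gamma_n(i,a)^2<\infty$ for every pair.
- **(A3)** $w_n$ is $\mathcal F_{n+1}$-measurable and converges almost surely to a constant $w>0$.

The setting of [1] is the case where $w_n\equiv w$ and only the current pair of a trajectory is updated. Nothing is assumed about the relative update frequencies of different pairs.

Put
$$\beta=\Big(1-\frac{w^*}{w}\Big)^+,\qquad \chi(w)=\xi\,(1+\beta+\dots+\beta^{K-1}),\qquad \bar w=\sup\{w:\chi(w)<1\}.\tag{1}$$
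The proposed range is $0<w<\bar w$, which is equivalent to $\chi(w)<1$. If $K\xi\le1$, then $\bar w=\infty$. Otherwise $\bar w$ is the unique solution of $\chi(w)=1$. In that case $\chi(w^*/\xi)=1-(1-\xi)^K<1$, so
$$\bar w>\frac{w^*}{\xi}=\frac1{\alpha(1-\rho)}>w^* .$$
For $K=2$ and $\xi>1/2$, the threshold is $\bar w=w^*\xi/(2\xi-1)$.

## IV. Convergence Analysis

We work with the errors
$$y(i,a)=V^*(i)-Q(i,a),\qquad x(i)=\min_ay(i,a)=V^*(i)-V(i).$$
For each pair $(i,a)$, define
$$\ell=1-\alpha p(i|i,a),\qquad \omega=w\ell,\qquad \lambda=\min(1,\omega),$$
$$e_x=\frac1\ell\Big(g(i,a)+\alpha\sum_{j\ne i}p(j|i,a)x(j)\Big),\qquad h=\lambda e_0=\min(w,1/\ell)\,g(i,a).$$
We omit the argument $(i,a)$ when it is clear. Note that $\ell\le1/w^*$. The function $e_x$ is affine in $x$, with nonnegative coefficients whose sum is $1-(1-\alpha)/\ell\le\xi$. The mean drift of $y$ is
$$f(y)(i,a):=(Q-H_wQ)(i,a)=\omega e_x+(1-\omega)x(i)-y(i,a).\tag{2}$$

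When $\omega>1$, the coefficient of $x(i)$ in (2) is negative. A well-valued greedy action can then push down the Q-values of the other actions. The following map measures how far this can go.

For a nonempty $B\subseteq A$, let $\underline h(i,B)=\min_{b\notin B}h(i,b)$. For $m\in\mathbb R^S$, define
$$\psi_m(i,a,B)=e_m+(\omega-1)^+\big(e_m-\underline h(i,B)\big)^+,$$
$$(\Phi m)(i)=\min_{\emptyset\ne B\subseteq A}\ \max_{a\in B}\ \psi_m(i,a,B).\tag{3}$$
The number $\psi_m(i,a,B)$ is the unique zero of the strictly decreasing function
$$\phi_m(u)=\omega(e_m-u)+(\omega-1)^+\big(u-\underline h(i,B)\big)^+ .\tag{4}$$

We prove four lemmas and then the convergence theorems.

**Lemma 1.** *The map $\Phi$ has a greatest fixed point $m_w$, and $m_w\ge0$. If $m\le\Phi m$, then $m\le m_w$. Moreover, $m_w=\lim_k\Phi^k(c\mathbf 1)$ for $c=\|e_0\|/(1-\xi)$.*

*Proof.* The map $\Phi$ is continuous and monotone. Taking $B=A$ gives $(\Phi m)(i)\le\|e_0\|+\xi\max_jm(j)^+$. Hence $\Phi(c\mathbf1)\le c\mathbf1$, and every $m$ with $m\le\Phi m$ satisfies $m\le c\mathbf1$. The sequence $\Phi^k(c\mathbf1)$ therefore decreases and dominates every such $m$, including $m=0$. Its limit is a fixed point with the stated properties. ∎

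**Lemma 2.** *If $\chi(w)<1$, then $m_w=0$.*

*Proof.* Write $m=m_w$, and suppose that $d=\|m\|=m(i)>0$. Label the actions so that their gaps at $i$ satisfy $0=g_1\le\dots\le g_K$, and put $g_{K+1}=\infty$.

Fix $k$ and let $B=\{1,\dots,k\}$. Since $(\Phi m)(i)=d$, some $a\in B$ has $\psi_m(i,a,B)\ge d$, that is, $\phi_m(d)\ge0$. Since $m\le d\mathbf1$, we have $\omega(e_m-d)\le w\big(g_k-(1-\alpha)d\big)$. Thus
$$0\le w\big(g_k-(1-\alpha)d\big)+(\omega-1)^+\big(d-\underline h(i,B)\big)^+ .\tag{5}$$
If $w\le w^*$, then $\omega\le1$, and (5) fails for $k=1$.

If $w>w^*$, then $(\omega-1)^+\le\beta w/w^*$ and $\underline h(i,B)\ge w^*g_{k+1}$. Put $s_k=(d-w^*g_k)^+$. Multiplying (5) by $w^*/w$ gives
$$s_k\le\xi d+\beta s_{k+1},\qquad 1\le k\le K.$$
As $s_1=d$ and $s_{K+1}=0$, we obtain $d\le\chi(w)d<d$, a contradiction. ∎

**Lemma 3.** *Assume (A1)–(A3). Almost surely, $(y_n)$ is bounded, and there are sequences $z_n$ and $\epsilon_n$ with $z_n-y_n\to0$ and $\epsilon_n\to0$ such that, coordinatewise and for all large $n$,*
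$$z_{n+1}=z_n+\gamma_n\big(f(z_n)+\epsilon_n\big).\tag{6}$$

*Proof.* Let $G_n=1+\max_{k\le n}\|y_k\|$. For an updated pair, put $D_{n+1}=V_n(i)-r(i,a,j)-\alpha V_n(j)$. Then $|D_{n+1}|\le CG_n$ for a constant $C$, and $\mathbb E[D_{n+1}|\mathcal F_n]=\ell(e_{x_n}-x_n(i))$. For the other pairs, put $D_{n+1}=0$. With $M_{n+1}=w(D_{n+1}-\mathbb E[D_{n+1}|\mathcal F_n])$, Algorithm 1 reads
$$y_{n+1}=y_n+\gamma_n\big(f(y_n)+M_{n+1}+(w_n-w)D_{n+1}\big).$$
The variables $M_{n+1}/G_n$ are bounded martingale differences. By (A2) and localization, $\sum_n\gamma_nM_{n+1}/G_n$ converges almost surely. Fix a sample path on which this convergence, (A2) and (A3) hold. Choose $n_0$ so that $\gamma_n\max(1,w)\le1$ for all pairs and all $n\ge n_0$.

*Removing the noise.* Set $W_{n_0}=0$ and
$$W_{n+1}=(1-\gamma_n)W_n+\gamma_n\big(M_{n+1}+(w_n-w)D_{n+1}\big).$$
The weights $G_k\prod_{l=k+1}^n(1-\gamma_l)$ are nondecreasing in $k$ and at most $G_n$. For $n\ge N\ge n_0$, summation by parts gives
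$$|W_{n+1}|\le|W_N|\prod_{k=N}^n(1-\gamma_k)+G_n\Big(\max_{N\le k\le n}\Big|\sum_{l=k}^n\frac{\gamma_lM_{l+1}}{G_l}\Big|+C\sup_{k\ge N}|w_k-w|\Big).$$
Letting $n\to\infty$ and then $N\to\infty$ shows that $W_n=o(G_n)$. Now $z_n=y_n-W_n$ satisfies (6) with $\epsilon_n=f(y_n)-f(z_n)+W_n$. Since $f$ is Lipschitz, $\epsilon_n=o(G_n)$. It remains to show that $G_n$ is bounded.

*Boundedness.* Let $\hat x_n(i)=\min_az_n(i,a)$ and
$$R_n=\max_{n_0\le k\le n}\max\Big\{1,\ \|\hat x_k\|,\ \frac{\|z_k\|}{2w+1}\Big\}.$$
For large $k$ we have $\|y_k\|\le(2w+1)R_k+G_k/2$, so $G_n=O(R_n)$.

Suppose that $R_n\to\infty$, and put $E_n=\omega e_{\hat x_n}+\epsilon_n$. For large $n$,
$$|E_n|\le\omega\xi R_n+o(R_n)\le\omega R_n.$$
Write (6) in two ways:
$$\begin{aligned}z_{n+1}&=(1-\gamma_n)z_n+\gamma_n\big((1-\omega)\hat x_n(i)+E_n\big)\\&=\big[(1-\gamma_n\omega)\hat x_n(i)+\gamma_nE_n\big]+(1-\gamma_n)\big(z_n-\hat x_n(i)\big).\end{aligned}$$
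The first line gives $\|z_{n+1}\|\le(2w+1)R_n$, because $|1-\omega|+\omega\le2w+1$. In the second line, the bracket lies in $[-R_n,R_n]$. The last term is nonnegative, and it vanishes for at least one action in each state. Hence $\|\hat x_{n+1}\|\le R_n$. So $R_{n+1}=R_n$ for all large $n$, a contradiction. ∎

**Lemma 4.** *For $a$ in a finite set $B$, let $v_{n+1}(a)=v_n(a)+\gamma_n(a)q_n(a)$, where $q_n(a)$ is bounded, $0\le\gamma_n(a)\to0$ and $\sum_n\gamma_n(a)=\infty$. Put $u_n=\min_{a\in B}v_n(a)$. Suppose that, for some $\kappa>0$ and all large $n$, the inequality $u_n\ge d$ implies $q_n(a)\le-\kappa$ for all $a\in B$. Then $\limsup_n u_n\le d$.*

*Proof.* We have $u_n<d$ infinitely often, since otherwise every $v_n(a)$ would tend to $-\infty$. For large $n$, the sequence $u_n$ does not increase at times when $u_n\ge d$. Its increments tend to zero, and the claim follows. ∎

We also apply Lemma 4 to the negative of a single sequence, which gives lower bounds.

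**Theorem 1.** *Assume (A1)–(A3), with any $w>0$. Almost surely, $(Q_n)$ is bounded and*
$$V^*-m_w\le\liminf_nV_n\le\limsup_nV_n\le V^* .\tag{7}$$
*If $m_w=0$, then $Q_n\to Q^*$ almost surely.*

*Proof.* Fix a sample path as in Lemma 3. We may work with $z_n$ and $\hat x_n$ in place of $y_n$ and $x_n$.

*Step 1: a lower bound for each coordinate.* Let $\Delta\ge0$ be the least number such that $\liminf_n\hat x_n(i)\ge-\Delta$ for all $i$. Then $e_{\hat x_n}\ge e_0-\xi\Delta-o(1)$. By (2) and $\hat x_n(i)\le z_n(i,a)$,
$$f(z_n)\ge\begin{cases}\omega(e_0-\xi\Delta-z_n)-o(1),&\omega\ge1,\\ \omega(e_0-\xi\Delta)-(1-\omega)\Delta-z_n-o(1),&\omega<1.\end{cases}$$
In both cases, Lemma 4 yields
$$\liminf_nz_n(i,a)\ge h(i,a)-\big(1-\lambda(1-\xi)\big)\Delta .$$
Since $h\ge0$ and $\lambda(1-\xi)>0$ for every pair, the minimality of $\Delta$ forces $\Delta=0$. Therefore
$$\liminf_nz_n(i,a)\ge h(i,a)\ge0,\tag{8}$$
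which proves the last inequality in (7).

*Step 2: an upper bound for each set of actions.* Let $m(i)=\limsup_n\hat x_n(i)$. Fix $i$ and a nonempty $B\subseteq A$, and put $u_n=\min_{a\in B}z_n(i,a)$. Applying (8) to the actions outside $B$ gives
$$0\le u_n-\hat x_n(i)\le\big(u_n-\underline h(i,B)\big)^++o(1).$$
Also $e_{\hat x_n}\le e_m+o(1)$. Hence, for every $a\in B$,
$$\begin{aligned}f(z_n)(i,a)&=\omega(e_{\hat x_n}-u_n)+(\omega-1)\big(u_n-\hat x_n(i)\big)+\big(u_n-z_n(i,a)\big)\\&\le\phi_m(u_n)+o(1).\end{aligned}$$
Take any $d>\max_{a\in B}\psi_m(i,a,B)$. When $u_n\ge d$, we have $\phi_m(u_n)\le\phi_m(d)<0$ for every $a\in B$. Lemma 4 gives $m(i)\le\limsup_nu_n\le d$. Since $i$, $B$ and $d$ were arbitrary, $m\le\Phi m$. Lemma 1 now gives $m\le m_w$, which completes (7).

*Step 3: convergence.* If $m_w=0$, then $\hat x_n\to0$, so $f(z_n)=wg-z_n+o(1)$. Lemma 4, applied in both directions, gives $z_n\to wg$. This is the statement $Q_n\to Q^*$. ∎

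**Theorem 2.** *Consider a finite MDP and assume (A1)–(A3). If $0<w<\bar w$, then $Q_n\to Q^*$ almost surely. In particular, this holds for every $w>0$ when $K\xi\le1$.*

*Proof.* Combine Lemma 2 and Theorem 1. ∎

For an individual MDP, Theorem 1 can give a larger range.

**Corollary 1.** *Assume (A1)–(A3). If the transition graph of some optimal policy $\pi$ has no cycles other than self-loops, then $Q_n\to Q^*$ almost surely for every $w>0$.*

*Proof.* Suppose that $m_w\ne0$. By acyclicity, there is a state $i$ with $m_w(i)>0$ such that $m_w$ vanishes at all successors $j\ne i$ under $\pi$. Then $e_{m_w}(i,\pi(i))=0$. Taking $B=\{\pi(i)\}$ in (3) gives $m_w(i)\le0$, a contradiction. ∎

**Remark 1.** Theorem 2 cannot be obtained from a contraction property of $H_w$. Keeping the absolute value of $1-\omega$ in the proof of [1, Lemma 2] shows that $H_w$ is a contraction for $w<2w^*/(1+\xi)$. Now take two states that are exchanged with probability $1-\rho$ under every action. On value functions, $H_w$ induces an affine map with eigenvalue $1-(1+\xi)w/w^*$. So for $w\ge2w^*/(1+\xi)$, it is not a contraction in any norm. However, $2w^*/(1+\xi)<\bar w$.

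**Remark 2.** Suppose that $K\ge2$ and the optimal actions are unique. Near $Q^*$, the drift (2) is affine. Its eigenvalues are $-1$ and $-w(1-\alpha s)$, where $s$ ranges over the eigenvalues of the optimal transition matrix. The slowest decay rate of the drift is therefore $\min\{1,w(1-\alpha)\}$, which keeps improving beyond $w^*$ until $w=1/(1-\alpha)$. At that value $\beta=\xi$, so Theorem 2 covers it whenever $\xi+\xi^2+\dots+\xi^K<1$.

## V. Counterexamples and Results

In this section, we show that Theorems 1 and 2 are sharp. Throughout, $w_n\equiv w$ and at most one pair is updated at each step. If $\zeta_n=(i,a,j)$ is the observed transition and $\gamma_n$ is its step-size, then
$$y_{n+1}=y_n+\gamma_nU_{\zeta_n}(y_n)$$
for finitely many globally Lipschitz maps $U_\zeta$. Put $t_n=\sum_{k<n}\gamma_k$.

Let $(\nu_t)_{t\ge0}$ be a piecewise constant family of distributions on $S\times A$, and put $q_t(i,a,j)=\nu_t(i,a)p(j|i,a)$. The averaged equation $\dot y=\sum_\zeta q_t(\zeta)U_\zeta(y)$ is
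$$\dot y(i,a)=\nu_t(i,a)\,f(y)(i,a).\tag{9}$$
We use the following standard form of the averaging principle.

**Lemma 5.** *Fix $(\nu_t)$, a compact set $\mathcal C$ and $\tau,\delta>0$. There is $\theta>0$ with the following property. Suppose that $y_0\in\mathcal C$, $\max_{n<N}\gamma_n\le\theta$, $|t_N-\tau|\le\theta$, and*
$$\max_{n\le N,\ \zeta}\Big|\sum_{k<n}\gamma_k\mathbf 1\{\zeta_k=\zeta\}-\int_0^{t_n}q_t(\zeta)\,dt\Big|\le\theta.\tag{10}$$
*Then $y_N$ is within $\delta$ of the value at time $\tau$ of the solution of (9) started at $y_0$.*

*Proof.* Otherwise, take a sequence of counterexamples with $\theta\to0$. By Gronwall's inequality, their linear interpolations are uniformly bounded and uniformly Lipschitz. A subsequence therefore converges uniformly. By (10), the step functions equal to $\mathbf1\{\zeta_n=\zeta\}$ on $[t_n,t_{n+1})$ converge weakly to $q_t(\zeta)$. Passing to the limit in the integrated recursion shows that the limit solves (9). Solutions of (9) are unique and depend continuously on the initial point, so this is a contradiction. ∎

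### A. The error bound is attained

Call an MDP *cyclic* if $S$ is partitioned into classes $S_0,S_1,S_2$, indexed modulo 3, such that every transition other than a self-loop leads to the next class.

Any MDP becomes cyclic when we append to its state the number of state changes modulo 3. This preserves the optimal values, gaps and self-loop probabilities. It also preserves $m_w$, because the greatest fixed point is invariant under shifts of the counter.

**Theorem 3.** *Consider a cyclic MDP with $\alpha>0$ and $p(i|i,a)<1$ for all pairs. Let $w>0$ and $\delta>0$. For every $Q_0$ in a nonempty open set, there are step-sizes in $[0,1]$ satisfying (A1) and (A2) such that, with probability at least $1-\delta$,*
$$\liminf_nV_n=V^*-m_w,\qquad\limsup_nV_n=V^* .$$
*The updates can be made along a single trajectory of any fixed behavior policy that visits every pair infinitely often.*

For these MDPs, convergence for all initial values and all admissible step-sizes is therefore equivalent to $m_w=0$.

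*Proof.* Write $m=m_w$. Suppose that $\nu_t$ is concentrated on one pair $(i,a)$. Then $e=e_x(i,a)$ and $c=\min_{b\ne a}y(i,b)$ stay constant under (9), and $v=y(i,a)$ satisfies
$$\dot v=\omega e+(1-\omega)\min(v,c)-v.$$
The right side has slope at most $-\lambda$ in $v$. So $v$ converges, uniformly on compact sets of initial points, to
$$e+(\omega-1)(e-c)^+ .\tag{11}$$
A *move* at $(i,a)$ replaces $y(i,a)$ by (11). When $\omega\le1$, this value equals $\min\{e,\ \omega e+(1-\omega)c\}$.

Call a state $i$ *low* if $x(i)>m(i)$. Call it *high* if $y(i,a)<h(i,a)$ for every $a$ with $h(i,a)\le m(i)$. Both conditions are open. A high state has $x(i)<0$, since optimal actions have $h=0$.

*Step 1: a low state $i$ can be made high if the next class is high.* In this case $e_x(i,a)<e_0(i,a)$ for all $a$.

First move the actions with $\omega\ge1$ and $h\le m(i)$, in decreasing order of $e_x$. For these actions, $e_x<e_0=h\le m(i)$. Untouched coordinates exceed $m(i)$, and those already moved are at least the current $e$. Thus $e\le c$ at each move, and the new value is $e_x<h$.

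Next move the actions with $\omega<1$, in increasing order of gap. An optimal action receives a value at most $e_x<0$. When a suboptimal action is moved, some optimal action already has a negative value, so $c<0$. Its new value is at most $\omega e+(1-\omega)c<\omega e_0=h$. The state is now high.

*Step 2: a high state $i$ can be made low if the next class is low.* In this case $e_x(i,a)>e_m(i,a)$ for all $a$. Let $d=m(i)$. By (3), every nonempty $B$ contains an action $a$ with $\psi_m(i,a,B)\ge d$. Removing such actions one at a time from $A$ gives an ordering $a_1,\dots,a_K$ with
$$\psi_m(i,a_k,B_k)\ge d,\qquad B_k=\{a_1,\dots,a_k\}.$$
Move the actions with $\omega>1$ in this order. When $a_k$ is moved, the actions outside $B_k$ are untouched. There are two cases.

- If $\underline h(i,B_k)\le d$, then $c<\underline h(i,B_k)$ because the state was high. The new value (11) exceeds $\psi_m(i,a_k,B_k)\ge d$.
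- If $\underline h(i,B_k)>d$, then $\psi_m(i,a_k,B_k)\ge d$ forces $e_m\ge d$. The new value is at least $e_x>d$.

The remaining actions have $\omega\le1$, so for them $e_x>e_m=\psi_m\ge d$. Choose $d'>d$ below these numbers $e_x$ and below the values already assigned. If all coordinates at $i$ are at least $d'-\Delta$, with $\Delta\ge0$, then moving a remaining action gives it a value at least $d'-(1-\omega)\Delta$. Finitely many sweeps through the remaining actions therefore make the state low. We make at least one sweep, so that every action is moved.

*Step 3: a cycle.* Let $O$ be the nonempty open set on which $S_0,S_1,S_2$ are low, high and low, respectively. By Steps 1 and 2, we can give a class the status of the next class. Do this for the classes $0,1,2,0,1,2$ in turn. With L for low and H for high, the patterns are
$$\mathrm{LHL}\to\mathrm{HHL}\to\mathrm{HLL}\to\mathrm{HLH}\to\mathrm{LLH}\to\mathrm{LHH}\to\mathrm{LHL}.$$
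Thus, from any $y\in O$, a finite sequence of moves uses every pair, makes each state high at some time and low at another, and ends in $O$.

*Step 4: sampled updates.* Fix $y\in O$ and $k\ge1$. By openness, the conclusions of Step 3 persist when each move is replaced by its flow (9), run for a large integer time $\tau$. Replace each flow by $N$ sampled updates with step-size $\tau/N$. By Kolmogorov's maximal inequality, the left side of (10) tends to zero in probability as $N\to\infty$. By Lemma 5, for large $N$ the conclusions persist with probability at least $1-\delta2^{-k}$. The step-sizes of each pair sum to at least 1, and for large $N$ all the squared step-sizes sum to at most $2^{-k}$.

There are countably many finite lists of pairs and rational step-sizes. In a fixed enumeration, select the first list with the above properties. This selection is a Borel function of $y$. Run the selected lists for $k=1,2,\dots$, each chosen for the current iterate. If that iterate lies outside $O$, use the list of a fixed element of $O$.

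Then (A1) and (A2) hold. With probability at least $1-\delta$, every state is high infinitely often and low infinitely often. Together with (7), this proves both equalities.

Along a trajectory, use step-size zero until the next pair on the list is visited. The samples that are used have the same conditional laws as before. ∎

### B. The threshold is exact

Fix $\alpha,\rho,K$ with $\bar w<\infty$, and let $w\ge\bar w$. Then $K\ge2$, $\alpha>0$, $\rho<1$ and $0<\beta<1$. Put
$$\Sigma=\sum_{l=0}^{K-1}\beta^l,\qquad \sigma=\xi-\frac1\Sigma,\qquad h_k=1-\frac1\Sigma\sum_{l=0}^{K-k}\beta^l\quad(1\le k\le K+1).$$
Thus $0=h_1<\dots<h_K<h_{K+1}=1$. By (1), $\sigma\ge0$, with strict inequality when $w>\bar w$.

For $L\ge3$, the *ring of length $L$* is the MDP with states $\mathbb Z_L$ and actions $1,\dots,K$. Under every action, the state stays at $i$ with probability $\rho$ and otherwise moves to $i+1$. Action $k$ earns the reward $-h_k/w^*$. In this MDP,
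$$V^*=0,\qquad\omega=\frac1{1-\beta},\qquad h(i,k)=h_k,\qquad e_x(i,k)=h_k+\xi x(i+1).$$
The identity $1-h_k=1/\Sigma+\beta(1-h_{k+1})$ gives
$$\omega(h_k+\xi)-(\omega-1)h_{k+1}=1+\omega\sigma,\qquad h_K+\xi=1+\sigma.\tag{12}$$

**Theorem 4.**

*(a) Let $w\ge\bar w$ and $\delta>0$. On the ring of length 3, for every $Q_0$ in a nonempty open set, there are step-sizes satisfying (A1) and (A2) for which $(V_n)$ fails to converge with probability at least $1-\delta$. The updates can be made along one trajectory with uniformly random actions.*

*(b) Let $w>\bar w$. There are a ring, a nonempty open set of initial values and constants $\varepsilon,C>0$ with the following property. Let $(\gamma_n)$ be any deterministic nonincreasing sequence with $\sum_n\gamma_n=\infty$ and $\sum_n\gamma_n^2<\infty$. Then there is a time-dependent behavior policy, fixed in advance and giving each action probability at least $\varepsilon$, such that SOR Q-learning along its trajectory satisfies*
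$$\mathbb P(Q_n\to Q^*)\le C\sum_n\gamma_n^2 .$$
*In particular, for $\gamma_n=1/(n+n_0)$ this probability is $O(1/n_0)$.*

*Proof of (a).* Let $B$ be nonempty and let $k=\max B$. If $k<K$, then $\underline h(i,B)\le h_{k+1}$, and the first identity in (12) gives $\psi_{\mathbf1}(i,k,B)\ge1$. If $k=K$, the second identity gives the same bound. Hence $\Phi\mathbf1\ge\mathbf1$, and $m_w\ge\mathbf1$ by Lemma 1. Now apply Theorem 3. ∎

*Proof of (b).* Every visited state is now updated, so we cannot freeze states as in Theorem 3. We instead use a long ring, on which only two states change their role at a time.

*Step 1: the limit of one phase.* Let $\pi$ be a deterministic policy, and run (9) with $\nu_t(i,a)=\mathbf1\{a=\pi(i)\}/L$. The numbers $c(i)=\min_{b\ne\pi(i)}y(i,b)$ stay constant. Put
$$u(i)=\frac{y(i,\pi(i))+(\omega-1)x(i)}{\omega}.$$
This is an increasing piecewise linear function of $y(i,\pi(i))$, with slopes $1$ and $1/\omega$, and $x(i)=\min\{u(i),c(i)\}$. For almost every $t$,
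$$L\,\dot u(i)=\kappa_i(t)\Big(h_{\pi(i)}+\xi\min\{u(i+1),c(i+1)\}-u(i)\Big),\qquad\kappa_i(t)\in[1,\omega].$$
The map $u\mapsto\big(h_{\pi(i)}+\xi\min\{u(i+1),c(i+1)\}\big)_i$ is a $\xi$-contraction. The max-norm distance from $u$ to its fixed point therefore decays exponentially, at rate at least $(1-\xi)/L$.

So the flow converges, uniformly on compact sets, to a continuous map, which we call a *phase* with policy $\pi$. After a phase, with $e(i)=h_{\pi(i)}+\xi x(i+1)$,
$$x(i)=\min\{c(i),e(i)\},\qquad y(i,\pi(i))=e(i)+(\omega-1)\big(e(i)-c(i)\big)^+ .\tag{13}$$
If $c\ge0$, then (13) gives $0\le x\le e\le1/(1-\xi)$, and the updated coordinates lie in $[0,\omega/(1-\xi)]$.

*Step 2: a rotating pattern.* Choose $\eta>0$ smaller than $\sigma$ and smaller than every $h_{k+1}-h_k$. Say that a state has

- *upper type* if $|y(i,k)-h_k|\le\eta$ for all $k\ge2$;
- *lower type* if $y(i,k)\ge1$ for all $k\le K-1$.

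Since $h_K>1-\xi$, there is an integer $J$ with
$$\frac{\xi^J}{1-\xi}<\eta,\qquad h_K(1+\xi+\dots+\xi^{J-1})\ge1 .$$
Take $L=2J+2$. Let $\mathcal C$ be the compact set of all $y$ with $\|y\|\le1+\omega/(1-\xi)$ for which states $0,\dots,J$ have upper type and states $J+1,\dots,2J+1$ have lower type.

A *round* consists of $K-1$ phases with the following actions.

- States $0,\dots,J-1$ always use action $1$, and states $J+1,\dots,2J$ always use action $K$. These states keep their types.
- State $J$ uses the actions $1,2,\dots,K-1$ in turn.
- State $2J+1$ uses the actions $K,K-1,\dots,2$ in turn.

In the first phase $c\ge0$, and from then on $y\ge0$. By (13), after each phase,
$$x(i)\le\xi x(i+1)\quad(0\le i<J),\qquad x(i)\ge\min\{1,\ h_K+\xi x(i+1)\}\quad(J<i\le2J).$$
By the choice of $J$ and the inequality $h_K+\xi\ge1$, it follows that $0\le x(0)<\eta$ and $x(J+1)\ge1$.

When state $2J+1$ uses action $k$, it has $c\ge h_{k+1}$ and $e\in[h_k,h_k+\eta)$. Its new coordinate is therefore $e$. At the end of the round, this state has upper type, with strict inequalities.

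When state $J$ uses action $k$, it has $c\le h_{k+1}+\eta$ and $e\ge h_k+\xi$. By (12) and (13), its new coordinate is at least $1+\omega\sigma-(\omega-1)\eta>1$. At the end of the round, this state has lower type, with strict inequalities.

A round thus rotates the pattern by one position. Perform $L$ rounds, rotating the policies along with the pattern. The original pattern is restored, every coordinate has been updated, and all inequalities defining $\mathcal C$ hold strictly. The composition of these $L(K-1)$ phases maps $\mathcal C$ into its interior.

*Step 3: finite phases and exploration.* Give each phase a large finite duration, and let $\tau$ be the total duration of the $L$ rounds. Let $\pi_t$ be the resulting $\tau$-periodic schedule of policies, and put
$$\mu_t(a|i)=\varepsilon+(1-K\varepsilon)\mathbf1\{a=\pi_t(i)\},\qquad\nu_t(i,a)=\mu_t(a|i)/L .$$
The convergence in Step 1 is uniform on compact sets, and the flow depends continuously on $\varepsilon$. So, for long enough phases and then small enough $\varepsilon>0$, the time-$\tau$ map of (9) sends $\mathcal C$ into a compact subset of its interior. Lemma 5 gives $\theta>0$ such that any block of updates satisfying its hypotheses carries $\mathcal C$ into $\mathcal C$.

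*Step 4: the trajectory.* At step $n$, draw the action from $\mu_{t_n}(\cdot|i_n)$. Let $n_k$ be the first index with $t_{n_k}\ge k\tau$. The state process is an irreducible Markov chain with uniform stationary law, and its kernel $P$ does not depend on the actions.

Fix $\zeta=(i,a,j)$. Let $\varphi$ solve the Poisson equation $\varphi-P\varphi=\mathbf1_{\{i\}}-1/L$, and put $b_n=\mu_{t_n}(a|i)p(j|i,a)$. Then
$$\begin{aligned}\mathbf1\{\zeta_n=\zeta\}-q_{t_n}(\zeta)={}&\big[\mathbf1\{\zeta_n=\zeta\}-b_n\mathbf1\{i_n=i\}\big]+b_n\big[\varphi(i_{n+1})-P\varphi(i_n)\big]\\&+b_n\big[\varphi(i_n)-\varphi(i_{n+1})\big].\end{aligned}$$
The first two terms are bounded martingale differences.

On a block $n_k\le n<n_{k+1}$, the sequence $\gamma_n$ is monotone and $b_n$ changes a bounded number of times. By summation by parts, the $\gamma_n$-weighted partial sums of the third term are $O(\gamma_0)$, uniformly in $k$. Replacing Riemann sums by integrals, and the starting time $t_{n_k}$ by $k\tau$, also costs $O(\gamma_0)$.

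Suppose that $\gamma_0$ is below a suitable constant. By Doob's maximal inequality, (10) then fails on the $k$th block with probability at most $C\sum_{n_k\le n<n_{k+1}}\gamma_n^2$, and the step-size conditions of Lemma 5 hold. For $y_0$ in the interior of $\mathcal C$, it follows that
$$\mathbb P\big(y_{n_k}\in\mathcal C\text{ for all }k\big)\ge1-C\sum_n\gamma_n^2 .$$
On this event, $Q_{n_k}(J+1,1)\le-1$ for all $k$, whereas $Q^*(J+1,1)=0$. If $\gamma_0$ is not below that constant, the claimed bound becomes trivial after enlarging $C$. ∎

Table I compares the limit $w^*$ of [1] with the exact threshold (1). The gain is large when $\xi$ is moderate. It is small when $\xi$ is close to 1, and Theorem 4 shows that no more is possible under the hypotheses of [1].

**Table I.** The previous limit and the exact threshold.

| $\alpha$ | $\rho$ | $w^*$ | $\bar w$, $K=2$ | $\bar w$, $K=3$ | $\bar w$, $K\to\infty$ |
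|---|---|---|---|---|---|
| 0.6 | 0 | 1 | 3 | 1.843 | 1.667 |
| 0.9 | 0 | 1 | 1.125 | 1.112 | 1.111 |
| 0.9 | 0.8 | 3.571 | 8.036 | 5.928 | 5.556 |
| 0.9 | 0.9 | 5.263 | $\infty$ | 15.79 | 11.11 |

## VI. Conclusions and Future Work

For given $\alpha$, $\rho$ and $K$, we showed that SOR Q-learning converges almost surely for every MDP, initial value and Robbins–Monro schedule if and only if $w<\bar w$. Beyond this threshold, the iterates remain bounded and never overestimate the optimal values asymptotically. They can, however, oscillate, and on the cyclic MDPs of Theorem 3 the worst-case amplitude is exactly $m_w$.

The exact range for an individual MDP that is not cyclic remains open, since there Theorem 1 gives only a sufficient condition. It would also be of interest to find the threshold for the minimax version of the algorithm [5].

## References

[1] C. Kamanchi, R. B. Diddigi and S. Bhatnagar, "Successive over-relaxation Q-learning," *IEEE Control Systems Letters*, vol. 4, no. 1, 2020; arXiv:1903.03812.

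[2] C. J. C. H. Watkins and P. Dayan, "Q-learning," *Machine Learning*, vol. 8, pp. 279–292, 1992.

[3] D. Reetz, "Solution of a Markovian decision problem by successive overrelaxation," *Zeitschrift für Operations Research*, vol. 17, pp. 29–32, 1973.

[4] I. John, C. Kamanchi and S. Bhatnagar, "Generalized speedy Q-learning," arXiv:1911.00397, 2019.

[5] R. B. Diddigi, C. Kamanchi and S. Bhatnagar, "A generalized minimax Q-learning algorithm for two-player zero-sum stochastic games," *IEEE Transactions on Automatic Control*, 2022; arXiv:1906.06659.

[6] Shreyas S. R., "Double successive over-relaxation Q-learning with an extension to deep reinforcement learning," arXiv:2409.06356, 2024.

[7] V. Goyal and J. Grand-Clément, "A first-order approach to accelerated value iteration," *Operations Research*, vol. 71, no. 2, 2023.

[8] L. C. Baird, *Reinforcement Learning Through Gradient Descent*, Ph.D. dissertation, Carnegie Mellon University, 1999.

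[9] M. G. Bellemare, G. Ostrovski, A. Guez, P. S. Thomas and R. Munos, "Increasing the action gap: New operators for reinforcement learning," in *Proc. AAAI*, 2016; arXiv:1512.04860.

[10] T. Kozuno et al., "KL-entropy-regularized RL with a generative model is minimax optimal," arXiv:2205.14211, 2022.

[11] K. Saha, H. Masoudi, X. Sheng, D. Baumann, J. Pajarinen and A. Mustafin, "V-SHARE: Provable convergence guarantees for advantage-based algorithms," arXiv:2610.21448, 2026.

[12] R. J. Williams and L. C. Baird, "Analysis of some incremental variants of policy iteration: First steps toward understanding actor-critic learning systems," Tech. Rep. NU-CCS-93-11, Northeastern University, 1993.

[13] D. P. Bertsekas and H. Yu, "Q-learning and enhanced policy iteration in discounted dynamic programming," *Mathematics of Operations Research*, vol. 37, no. 1, pp. 66–94, 2012.

[14] O. Oliviers and G. Vinnicombe, "Exploring starts are not enough: Counterexamples and a fix for Monte Carlo exploring starts," arXiv:2606.15247, 2026.

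[15] J. N. Tsitsiklis, "Asynchronous stochastic approximation and Q-learning," *Machine Learning*, vol. 16, pp. 185–202, 1994.

[16] V. S. Borkar, *Stochastic Approximation: A Dynamical Systems Viewpoint*. Cambridge University Press, 2008.
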